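# A Hidden Correction Is Costly to Rule Out: The Robustness Frontier of Online Deferral

Claude

*Autonomous unpublished manuscript*

## Abstract

An expert can look useless until its correction has been learned. Montreuil, Carlier, Ng and Ooi (2026) bound the regret of online deferral with learned corrections. When their response model is wrong by a supplied tolerance $\varepsilon$, the bound grows by $\tilde O(d\varepsilon T)$, where $d$ is the dimension of the risk model. We determine how far this guarantee can be improved for $K\ge d$ experts. With enough response features, any learner whose regret under exact models is at most $B\le K\sqrt T$ has regret at least
$$\min\{T,\ \varepsilon T+\min(\sqrt d\,\varepsilon T,\ K^2T/B)\}$$
under tolerance $\varepsilon$, and $B$ must be at least of order $\sqrt{dKT}$. For each feasible $B$, one learner attains this curve plus $B$ at all tolerances simultaneously. The bounds match up to logarithmic factors. The minimax regret therefore has four regimes, including a plateau at $K\sqrt T$. For long horizons, not knowing the tolerance costs a factor $\min\{\sqrt d,(K/d)^{1/4}\}$.

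## 1 Introduction

In learning to defer, a router decides when to pay for an expert's prediction (Madras et al., 2018; Mozannar and Sontag, 2020). Montreuil et al. (2026) let the learner correct the answer it buys. They assume a response model, which describes each expert's best correction, and a risk model, which describes the loss that remains. With $K$ experts, $p$ response coefficients per expert and $d$ risk features, their Response-Aware UCB has regret
$$\tilde O\big(d\sqrt T+dKp+d\,\varepsilon T\big)\tag{1}$$
when both models are accurate to a supplied tolerance $\varepsilon$. We ask whether the factor $d$ on the last term can be removed, and whether the tolerance has to be supplied.

Consider a pool of sensors that rotate among sites. One site gives informative readings, but only after a calibration that differs from sensor to sensor. A learner that trusts its risk model can examine a few sites and extrapolate, which magnifies model error. A learner that avoids extrapolation must examine every site. If sensors move on before they are calibrated, it may have to examine most site–sensor pairs, and there can be of order $K^2$ of them. We show that these two costs determine the whole trade-off.

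We make three contributions.

(i) We prove a lower bound linking regret under exact models to regret under approximate ones. In the hard environments, all experts are always available at one fee and the risk model is exact. The response model is also exact on every answer the oracle buys.

(ii) We give matching learners that are not told $\varepsilon$. One of them improves $d\varepsilon T$ in (1) to $\sqrt d\,\varepsilon T$ at every response dimension.

(iii) For rich response features, we deduce all achievable regret profiles, the minimax regret, and the price of an unknown tolerance.

## 2 Related work

**Learning to defer.** Online deferral has been studied with varying experts (Duy et al., 2026) and congested experts (Saketos et al., 2026). Our protocol, oracle and approximation assumptions come from Montreuil et al. (2026), who prove upper bounds only. They treat response error as a corruption, following He et al. (2022). For general corruptions of total size $C$, an overhead $dC$ is unavoidable (Bogunovic et al., 2021; Liu et al., 2024). Improving (1) thus requires more than a bound on total response error.

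**Misspecified bandits.** Nearly orthogonal features amplify model error by $\sqrt d$ (Du et al., 2020; Lattimore et al., 2020), and we reuse this device. The rate $\tilde O(d\sqrt T+\sqrt d\,\varepsilon T)$ is attainable without knowing $\varepsilon$ (Foster et al., 2020; Takemura et al., 2021). The closest impossibility result is that of Ghosh et al. (2017): optimal regret under exact linearity forces linear regret under a large sparse deviation. Their averaging argument also underlies other regret frontiers (Lattimore, 2015; Marinov and Zimmert, 2021), including ours.

With $K$ ordinary arms, however, EXP4 (Auer et al., 2002) gives $\tilde O(\sqrt{dKT}+\varepsilon T)$. Our frontier extends polynomially above this level, so it cannot follow from a lower bound for ordinary linear bandits.

**Adaptive designs.** With independent isotropic covariates, optimal risk can be estimated long before a good predictor is learned (Kong and Valiant, 2018). History-dependent covariates make estimation and exploration harder (Lattimore, 2023; Jin, 2026). We use them to hide a reduction in optimal risk completely.

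## 3 Protocol and comparator

**Protocol.** We set the residual and disagreement bounds of Montreuil et al. to one. Round $t$ begins with an internal prediction $h_t$, a set of available experts, fees $\beta_{t,j}\ge0$ and public features. The hidden outcome and answers satisfy $|Y_t-h_t|\le1$ and $|M_{t,j}-h_t|\le1$.

Action $I_t=0$ predicts $h_t$ at fee $\beta_{t,0}=0$. Otherwise the learner picks an available expert $I_t=j$ and a vector $a$ in the unit ball of $\mathbb R^{q+1}$. It pays the fee, sees $M_{t,j}$, and predicts
$$M_{t,j}+2a^\top\phi_q(M_{t,j}-h_t),\qquad \phi_q=(1,P_1,\dots,P_q)/\sqrt{1+q}.$$
Here $q\ge1$ and the $P_k$ are Legendre polynomials. The learner then sees $Y_t$. Its cost $C_t$ is squared error plus fee.

The public information and the law of $(Y_t,M_t)$ may depend on the history, but not on the current action or the learner's private coins. We write $\mathbb E_t$ for conditional expectation just before $(Y_t,M_t)$ is drawn.

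**Oracle and regret.** Let $L_t^0=\mathbb E_t(Y_t-h_t)^2$. Let $W_{t,j}(a)$ be the conditional squared error of response $a$, and $W^*_{t,j}$ its minimum over the unit ball. The regret is
$$\operatorname{Reg}_T=\sum_{t=1}^T\Big(\mathbb E_tC_t-\min\big\{L_t^0,\ \min_j(W_{t,j}^*+\beta_{t,j})\big\}\Big),$$
with $j$ ranging over available experts. Every summand is nonnegative. The *eligible* actions are $0$ and the available experts with fee below one. They always include an oracle action.

**Approximate models.** The public features $\ell_{t,j}\in\mathbb R^{d_\ell}$ and $x_t^0,c_{t,j}\in\mathbb R^d$ have norm at most one. Put $p=d_\ell(q+1)$.

**Assumption 1 (Tolerance $\varepsilon$).** There are fixed matrices $\bar\Theta_j$ of Frobenius norm at most one, and fixed vectors $\bar\theta_0,\bar\theta_*$ of norm at most one, such that for all rounds and eligible experts,
$$W_{t,j}(\bar\Theta_j^\top\ell_{t,j})-W_{t,j}^*\le4\varepsilon,\qquad |L_t^0-\bar\theta_0^\top x_t^0|\le\varepsilon,\qquad |W_{t,j}^*/16-\bar\theta_*^\top c_{t,j}|\le\varepsilon.$$

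These are the conditions in Appendix D.6 of Montreuil et al., with a common tolerance. The case $\varepsilon=0$ gives their exact models.

The *profile* $\mathfrak R(\varepsilon)$ of a learner is the supremum of $\mathbb E\operatorname{Reg}_T$ over environments satisfying Assumption 1. It is nondecreasing on $[0,1]$. Throughout, $4\le d\le K$ and $T\ge dK$. The letters $c,C$ denote positive absolute constants, and tildes hide powers of $\log T$.

## 4 Two routers and a switching rule

We divide losses and fees by 16. For a matrix $\Theta$ in the unit Frobenius ball, set
$$f_{t,j}(\Theta)=\tfrac1{16}\big(Y_t-M_{t,j}-2\ell_{t,j}^\top\Theta\phi_q(M_{t,j}-h_t)\big)^2,\qquad f_{t,0}=\tfrac1{16}(Y_t-h_t)^2.$$
These functions are convex, 1-Lipschitz and $[0,1]$-valued. After round $t$, the entire function $f_{t,I_t}$ is known.

Put $b_{t,j}=\beta_{t,j}/16$, $z_{t,0}=(x_t^0/16,0)$ and $z_{t,j}=(0,c_{t,j})$. Let $\mathcal N$ be a $1/T$-net of the radius-two ball in $\mathbb R^{2d}$, with $|\mathcal N|\le(1+4T)^{2d}$.

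### 4.1 Learning the response

A *response learner* receives an action $I_t$ and a weight $\lambda_t\ge0$, proposes a matrix $\Theta_t$, and then sees $f_{t,I_t}$.

**Lemma 1 (Weighted response error).** Consider at most $T$ rounds and any matrices $\bar\Theta_j$ in the unit ball. The sum $\sum_t\lambda_t\{f_{t,I_t}(\Theta_t)-f_{t,I_t}(\bar\Theta_{I_t})\}$ is at most $3\sqrt{K\sum_t\lambda_t^2}$ for a gradient learner. It is at most $CKp\log T\cdot\max_t\lambda_t$ for a least-squares learner.

### 4.2 The layered router

A single response learner may concentrate its error in one direction of the risk features. We therefore train a separate learner for each direction.

**Risk estimates.** Each level $k=1,\dots,k^*=\lceil\log_2T\rceil$ stores some rounds. It maintains $S_k=\sum_t\omega_t^2z_{t,I_t}z_{t,I_t}^\top$ over those rounds, and $V_k=\mathrm{Id}+S_k$. A round is stored with weight $\omega_t=2^{-k}/\|z_{t,I_t}\|_{V_k^{-1}}$, computed before the update.

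For each $u\in\mathcal N-\mathcal N$, put $s_t(u)=\omega_tz_{t,I_t}^\top u$. Run a response learner on the stored rounds with weights $\omega_t|s_t(u)|$, and call its proposals $\Theta_t^u$. Use the gradient learner if the first term attains
$$\Gamma_k=\min\{\sqrt K,\ 2^{-k}Kp\log T\},$$
and the least-squares learner otherwise. Define
$$F_k(u)=\sum_t\omega_ts_t(u)f_{t,I_t}(\Theta_t^u),\qquad
\hat\theta_k\in\arg\min_{\theta\in\mathcal N}\max_u\frac{|F_k(u)-u^\top S_k\theta|}{\sqrt{1+u^\top S_ku}}.\tag{2}$$

**Acquisition.** Let $r_k=C_12^{-k}(\sqrt{d\log T}+\Gamma_k)$ for a large absolute constant $C_1$. Start with all eligible actions and visit the levels in order.

- If a remaining action has $\|z_{t,j}\|_{V_k^{-1}}>2^{-k}$, play it, store the round at level $k$, and stop.
- Otherwise discard each action whose estimate $z_{t,j}^\top\hat\theta_k+b_{t,j}$ exceeds the smallest remaining estimate by more than $2r_k$.

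If all levels are passed, play any survivor. The deployed correction comes from one more response learner, with unit weights and the better bound in Lemma 1.

The layering follows Auer (2002) and Takemura et al. (2021). Rescaling observations to a fixed width follows Zhao et al. (2023).

### 4.3 The policy router

Each $\theta\in\mathcal N$ recommends an eligible action $j_t(\theta)$ minimizing $z_{t,j}^\top\theta+b_{t,j}$. It keeps its own correction matrices $\Theta_j^\theta$, initially zero. The router draws $\theta$ from a distribution $Q_t$, initially uniform, and uses that action and correction.

Let $\mu_{t,j}$ be the resulting probability of action $j$. For a rate $\eta>0$, put
$$g_{t,j}=1+b_{t,j}+f_{t,j},\qquad \hat g_{t,j}=\frac{\mathbf 1\{I_t=j\}}{\mu_{t,j}+\eta}\,g_{t,j}.$$
For each $\theta$, with $j=j_t(\theta)$, multiply its weight by $\exp(-\eta\hat g_{t,j}(\Theta_j^\theta))$. Then update $\Theta_j^\theta$ by a projected gradient step of size $2\eta$ on $\hat g_{t,j}$.

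This is EXP4 with implicit exploration (Neu, 2015), run over policies that learn. The bias of the estimator pays for the variance of their gradients, in the spirit of corralling (Agarwal et al., 2017; Foster et al., 2020).

### 4.4 Switching

For a budget $B\le K\sqrt T$, set $\pi=B^2/(2K^2T)$ and $H=\sqrt{\log T}\,K^2T/B$. On each round, draw $Z_t\sim\mathrm{Bernoulli}(\pi)$. If $Z_t=0$, the layered router acts. Otherwise the policy router acts, with $\eta=\sqrt{\log T/(\pi T)}$. Only the acting router updates. Track
$$D_t=\sum_{s\le t}\frac{C_s}{16}\Big(\frac{1-Z_s}{1-\pi}-\frac{Z_s}{\pi}\Big).$$
Once $D_t\ge H$, give all remaining rounds to a fresh policy router with $\eta=\sqrt{\log T/T}$.

## 5 Theory

### 5.1 The regret frontier

Define
$$B_0=\min\{\sqrt{dKT},\ d\sqrt T+dKp\},\qquad
\Phi_B(\varepsilon)=\min\Big\{T,\ \varepsilon T+\min\Big(\sqrt d\,\varepsilon T,\frac{K^2T}{B}\Big)\Big\}.$$

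**Theorem 2 (Robustness frontier).** Let $q\ge1$ and $0<B\le K\sqrt T$.

**(a)** If $B\ge B_0$, the switching learner satisfies $\mathfrak R(\varepsilon)\le C(B+\Phi_B(\varepsilon))\log^3T$ for all $\varepsilon\in[0,1]$.

**(b)** If $d_\ell\ge d\,(1+\lceil2^{17}B/K^2\rceil)$, every learner with $\mathfrak R(0)\le B$ satisfies $\mathfrak R(\varepsilon)\ge c\,\Phi_B(\varepsilon)/\sqrt{\log K}$ for all $\varepsilon\in[0,1]$.

**(c)** If $d_\ell\ge2\sqrt{dT/K}$, every learner satisfies $\mathfrak R(0)\ge c\sqrt{dKT}$.

Parts (b) and (c) cover randomized learners, and hold even when both risk models are exact.

Taking $B=B_0$ replaces $d\varepsilon T$ in (1) by $\sqrt d\,\varepsilon T$, with no supplied tolerance. Already with $d_\ell=2d$, part (b) shows that this coefficient is optimal, up to logarithms, among learners with $\mathfrak R(0)\le2^{-17}K^2$. Such a learner has linear regret once $\varepsilon$ is of order $\sqrt{\log K/d}$.

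**Proof idea.** We construct answer laws that have a reduced optimal risk but average exactly to a reference law. The correction depends on a hidden sign. By tracking the posterior of that sign, the environment preserves the identity after every observation. It replaces the sign when the sign starts to become predictable.

Using up one sign costs constant regret in the reference environment. A unit-norm response can hold about $1/\delta$ signs, each giving a risk reduction of order $\delta$. With $m$ candidate roles and $K$ experts, the learner must therefore pay about $mK/\delta$ in the reference environment or about $\delta T$ in an alternative. Exact models allow $m\asymp d$, while approximate responses allow $m\asymp K$. Appendix A proves the lower bounds, and Appendix B proves the upper bound.

### 5.2 Known and unknown tolerances

Let $\mathfrak R^*(\varepsilon)$ be the infimum of $\mathfrak R(\varepsilon)$ over learners, including those tuned to $\varepsilon$.

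**Corollary 3 (Complete characterization).** Suppose $d_\ell\ge2^{18}\sqrt{dT/K}$.

**(a)** Up to logarithmic factors, each curve $B+\Phi_B$ with $\sqrt{dKT}\le B\le K\sqrt T$ is achievable, and every profile lies above one of them.

**(b)** The minimax regret is
$$\mathfrak R^*(\varepsilon)=\tilde\Theta\Big(\min\big\{T,\ \sqrt{dKT}+\varepsilon T+\min(\sqrt d\,\varepsilon T,\ K\sqrt T)\big\}\Big).$$

**(c)** If $T\ge dK^2$, then
$$\inf_{\text{learners}}\ \sup_{\varepsilon}\ \frac{\mathfrak R(\varepsilon)}{\mathfrak R^*(\varepsilon)}=\tilde\Theta\big(\min\{\sqrt d,\ (K/d)^{1/4}\}\big).$$

For $T\ge K^2$, the minimax regret has four regimes.

| Tolerance $\varepsilon$ | Minimax regret, up to logarithms |
|---|---|
| below $\sqrt{K/T}$ | $\sqrt{dKT}$ |
| $\sqrt{K/T}$ to $K/\sqrt{dT}$ | $\sqrt d\,\varepsilon T$ |
| $K/\sqrt{dT}$ to $K/\sqrt T$ | $K\sqrt T$ |
| above $K/\sqrt T$ | $\varepsilon T$ |

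The price of an unknown tolerance peaks at $K^{1/6}$, when $d\asymp K^{1/3}$.

**Comparison with direct deferral.** If the matrices $\bar\Theta_j$ are known, the task is direct deferral to already corrected experts. EXP4 over $\mathcal N$ then has regret $\tilde O(\sqrt{dKT}+\varepsilon T)$. If the risk parameters are known, following them and applying Lemma 1 gives $O(\sqrt{KT}+\varepsilon T)$. The two middle regimes thus arise only when routing and correction are learned together.

## 6 Conclusion

For $d\le K$ and rich response features, we determined the achievable trade-offs between exact-model regret and robustness, up to logarithmic factors. Our upper bounds concern expected regret, and the learners take time exponential in $d$. The lower bounds use history-dependent features, which the original model permits. We do not determine the frontier for independent contexts, for $d>K$, or for response dimensions below those in Theorem 2.

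## Appendix A. Proof of the lower bounds

### A.1 Answers that hide their value

Let $h=0$, let $Y$ be a uniform sign, and let $M=YO$, where $O\in\{-1,0,1\}$ is independent of $Y$. The free risk is one, so a constant feature represents it exactly. Observing $(Y,M)$ is equivalent to observing $(Y,O)$.

For $0\le\delta\le1/256$ and $|\xi|\le2$, put $s=\sqrt\delta\,\xi$ and define the law of $O$ by
$$\mathsf P_{\delta,\xi}(\pm1)=\frac{(1+s)^2}{4(1+\delta)}\pm\frac{1+s}{8},\qquad \mathsf P_{\delta,\xi}(0)=1-\frac{(1+s)^2}{2(1+\delta)}.$$
These numbers are positive because $|s|\le1/8$. The reference law $\mathsf P_0$, obtained at $\delta=0$, gives masses $1/8,1/2,3/8$ to $-1,0,1$.

The response class contains the predictions we need. Let $a^\circ\in\mathbb R^{q+1}$ have entries $\sqrt{1+q}/(2\lceil q/2\rceil)$ at odd degrees and zero elsewhere. Then $\|a^\circ\|\le1$, and $2(a^\circ)^\top\phi_q(M)=M$ on $\{-1,0,1\}$. The coefficient $(\kappa-1)a^\circ$ therefore predicts $\kappa M$. We call $\kappa$ its *slope*.

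**Lemma 4 (Exact masking).**

**(i)** Under $\mathsf P_{\delta,\xi}$, the optimal slope is $\kappa=(1+\delta)/(2(1+s))$, and $|\kappa-1/2|\le2\sqrt\delta$. The optimal risk is $(7-\delta)/8$. A slope $\kappa'$ has excess risk at most $(\kappa'-\kappa)^2$.

**(ii)** If $\xi\in[-2,2]$ is random with mean zero and variance one, then $\mathbb E\,\mathsf P_{\delta,\xi}=\mathsf P_0$.

**(iii)** $\sum_o(\mathsf P_{\delta,\xi}(o)-\mathsf P_0(o))^2/\mathsf P_0(o)\le64\delta$.

*Proof.* We have $\mathbb EO=(1+s)/4$ and $\mathbb EO^2=(1+s)^2/(2(1+\delta))$. Hence $\mathbb E[Y\mid M]=\kappa M$ with $\kappa=\mathbb EO/\mathbb EO^2$. Moreover,
$$|\kappa-1/2|=\frac{|\delta-s|}{2(1+s)}\le2\sqrt\delta.$$
The conditional mean is thus feasible, so it is optimal. Its risk is $1-\kappa\,\mathbb EO=(7-\delta)/8$, and the excess risk of $\kappa'$ is $(\kappa'-\kappa)^2\mathbb EO^2$.

Part (ii) follows from $\mathbb E(1+s)=1$ and $\mathbb E(1+s)^2=1+\delta$.

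For (iii), the mass at zero differs from $1/2$ by at most $|2s+s^2-\delta|/2\le\frac{17}8\sqrt\delta$. Each other mass changes by at most half of this plus $|s|/8$, which obeys the same bound. Finally, $\sum_o1/\mathsf P_0(o)=38/3$ and $(17/8)^2\cdot38/3<64$. ∎

**Lemma 5 (Approximation floor).** Every learner has $\mathfrak R(\varepsilon)\ge2^{-11}\varepsilon T$.

*Proof.* Put $\delta=\varepsilon/256$, and use constant features and zero fees. On round $t$, give every expert the law $\mathsf P_{\delta,\xi_t}$, for a fixed sequence of signs $\xi_t$. The optimal risk is constant, and slope $1/2$ has excess risk at most $4\delta$. So Assumption 1 holds, and the oracle cost is $(7-\delta)/8$.

Now average over independent uniform signs $\xi_t$. Given the past, every purchased answer has law $\mathsf P_0$. Every action then has expected cost at least $7/8$, so some sequence gives regret at least $\delta T/8$. ∎

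### A.2 The hard environments

**Proposition 6 (Search lower bound).** Let $2\le m\le K/2$ and $0\le\gamma\le1/4$. Let $v_1,\dots,v_m\in\mathbb R^{d-1}$ be unit vectors with $|v_i^\top v_{i'}|\le\gamma$ for $i\ne i'$. Let $n\ge1$ be an integer with $d_\ell\ge d(n+1)$, and let $0<\delta\le1/(256n)$. For every learner,
$$\mathfrak R(0)\le2^{-15}mKn\quad\Longrightarrow\quad\mathfrak R(4\gamma\delta)\ge\delta T/64.$$

*Proof.* All experts are always available at fee $1/8+\delta/16$. On each round, $Y_t$ and the variables $O_{t,j}$ are conditionally independent. We first define a feature rule shared by all the environments.

**Counters and roles.** Each pair of a role $i\le m$ and an expert $j\le K$ has $n$ counters $\mu_{i,j,1},\dots,\mu_{i,j,n}$, initially zero. Its *current* counter is the first one with absolute value at most $1/2$. The pair is *exhausted* if there is none. A role is *open* while fewer than $K/2$ of its pairs are exhausted.

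On each round, process the open roles in order. Give each one the first unassigned expert whose pair with that role is not exhausted. Such an expert exists because $m\le K/2$. The remaining experts get the idle role $0$, with $v_0=0$.

For $|\mu|\le1/2$ and $\sigma\in\{-1,1\}$, put
$$\xi(\sigma,\mu)=\frac{\sigma-\mu}{\sqrt{1-\mu^2}},\qquad \mathsf P^{\sigma,\mu}=\mathsf P_{\delta,\xi(\sigma,\mu)}.$$
Then $|\xi(\sigma,\mu)|\le\sqrt3$. If $\sigma$ has mean $\mu$, then $\xi(\sigma,\mu)$ has mean zero and variance one. Lemma 4(ii) gives
$$\sum_{\sigma=\pm1}\frac{1+\sigma\mu}2\,\mathsf P^{\sigma,\mu}=\mathsf P_0.\tag{3}$$
When expert $j$ is queried in role $i\ge1$ and $O$ is observed, update that pair's current counter by
$$\mu'=\sum_{\sigma=\pm1}\sigma\,\frac{1+\sigma\mu}2\,\frac{\mathsf P^{\sigma,\mu}(O)}{\mathsf P_0(O)}.\tag{4}$$
By (3), this is Bayes' rule for the mean of a sign. No other counter changes.

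**Features.** Suppose expert $j$ has role $i\ge1$ and current counter $\mu=\mu_{i,j,k}$. Write the optimal slope under $\mathsf P^{\sigma,\mu}$ as
$$\tfrac12+2\sqrt\delta\,(\alpha_0+\alpha_1\sigma),$$
where $\alpha_0,\alpha_1$ depend only on $\mu$ and $\delta$. Lemma 4(i) gives $|\alpha_0\pm\alpha_1|\le1$, so $\alpha_0^2+\alpha_1^2\le1$. With $e_0,\dots,e_n$ the standard basis of $\mathbb R^{n+1}$, set
$$c_{t,j}=\tfrac1{\sqrt2}(1,v_i),\qquad \ell_{t,j}=\tfrac1{\sqrt2}\big(1,\ v_i\otimes(\alpha_0e_0+\alpha_1e_k)\big).$$
For idle experts the second blocks are zero. Pad $\ell_{t,j}$ with zeros to dimension $d_\ell$. All features have norm at most one and are functions of the observed history.

**Reference environment.** Every answer has law $\mathsf P_0$. The optimal slope is $1/2$ and the optimal risk is $7/8$. The first feature coordinates represent both exactly, so Assumption 1 holds with $\varepsilon=0$.

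Each query has conditional cost at least $1+\delta/16$, while free prediction costs one. Let $N_i$ count the queries in role $i$, and let $\mathbb E_0$ denote expectation in this environment. Then
$$\frac\delta{16}\sum_{i=1}^m\mathbb E_0N_i\le\mathfrak R(0).\tag{5}$$

**Alternative environments.** Fix a role $i^*\ge1$, signs $\sigma_{j,k}$ for $j\le K$ and $k\le n$, and signs $\xi_1,\dots,\xi_T$. An expert $j$ in role $i^*$, with current counter $\mu=\mu_{i^*,j,k}$, has law $\mathsf P^{\sigma_{j,k},\mu}$. An expert in any other role $i$, including the idle role, has law $\mathsf P_{\delta_i,\xi_t}$, where
$$\delta_i=\delta\,\frac{\gamma+v_i^\top v_{i^*}}{1+\gamma}\in[0,2\gamma\delta].$$
The same formula gives $\delta_{i^*}=\delta$. The optimal risk in every role $i$ is therefore $(7-\delta_i)/8$. It equals $16\,\bar\theta_*^\top c_{t,j}$ for
$$\bar\theta_*=\frac{\sqrt2}{128}\Big(7-\frac{\gamma\delta}{1+\gamma},\ -\frac{\delta\,v_{i^*}}{1+\gamma}\Big),\qquad\|\bar\theta_*\|\le1.$$

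For the responses, take
$$\bar\Theta_j=\sqrt2\,\Big(-\tfrac12,\ 2\sqrt\delta\,v_{i^*}\otimes(1,\sigma_{j,1},\dots,\sigma_{j,n})\Big)(a^\circ)^\top .$$
Its squared Frobenius norm is at most $1/2+8\delta(n+1)\le1$. In role $i$ it gives the slope
$$\tfrac12+2\sqrt\delta\,(v_i^\top v_{i^*})(\alpha_0+\alpha_1\sigma_{j,k}),$$
read as $1/2$ in the idle role. This slope is optimal for $i=i^*$. In other roles, Lemma 4(i) bounds its excess risk by
$$\big(2\sqrt{2\gamma\delta}+2\gamma\sqrt\delta\big)^2\le16\gamma\delta.$$
Every alternative thus satisfies Assumption 1 with $\varepsilon=4\gamma\delta$.

The optimal cost in role $i^*$ is $1-\delta/16$. Every other query costs at least $1+\delta/16-\gamma\delta/4\ge1$. While $i^*$ is open, each round without a query in that role has regret at least $\delta/16$. Hence
$$\operatorname{Reg}_T\ge\frac\delta{16}\big(T\,\mathbf 1\{i^*\text{ stays open}\}-N_{i^*}\big).\tag{6}$$

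**Equality of laws.** Fix $i^*$ and draw all the signs independently and uniformly. We claim that, given the observed history, the $\sigma_{j,k}$ are independent with means $\mu_{i^*,j,k}$. The current and future $\xi_t$ also remain independent and uniform.

This holds initially. Suppose it holds before round $t$. A purchased $O$ then has law $\mathsf P_0$, by (3) in role $i^*$ and by Lemma 4(ii) in any other role. In role $i^*$, the likelihood involves a single $\sigma_{j,k}$, and (4) is its posterior update. In other roles it involves only $\xi_t$. The outcome $Y_t$ and the learner's coins carry no information about the signs. This proves the claim by induction.

Consequently, the entire observed history has exactly the same law as in the reference environment.

**Roles rarely close.** In the reference environment, each counter is a martingale by (4). With $\sigma$ of mean $\mu$, equations (3) and (4) give
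$$\mu'-\mu=\mathbb E_\sigma\Big[(\sigma-\mu)\,\frac{\mathsf P^{\sigma,\mu}(O)-\mathsf P_0(O)}{\mathsf P_0(O)}\Big].$$
Cauchy–Schwarz and Lemma 4(iii) bound the conditional second moment of this increment by $64\delta$. The final counters therefore satisfy $\mathbb E_0\sum_{j,k}\mu_{i,j,k}^2\le64\delta\,\mathbb E_0N_i$.

If role $i$ closes, this sum of squares is at least $Kn/8$. By Markov's inequality and (5),
$$\frac1m\sum_{i=1}^m\mathbb P_0(i\text{ closes})\le\frac{512\,\delta}{mKn}\sum_{i=1}^m\mathbb E_0N_i\le\frac{2^{13}\,\mathfrak R(0)}{mKn}\le\frac14.$$

Average (6) over the signs and a uniform $i^*$. By equality of laws and $\sum_iN_i\le T$, the average expected regret is at least
$$\frac\delta{16}\Big(\frac{3T}4-\frac Tm\Big)\ge\frac{\delta T}{64}.$$
Some alternative with fixed parameters attains at least this average. ∎

### A.3 Proof of Theorem 2(b) and (c)

**Part (b).** We may assume $\varepsilon>0$. Put $\gamma=\sqrt{6\log K/d}$. If $\gamma>1/4$, then $\Phi_B(\varepsilon)/\sqrt{\log K}\le11\varepsilon T$, and Lemma 5 suffices.

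Otherwise let $m=\lfloor K/2\rfloor$ and draw $m$ independent normalized sign vectors in $\mathbb R^{d-1}$. By Hoeffding's inequality, a given inner product exceeds $\gamma$ in absolute value with probability at most $2e^{-(d-1)\gamma^2/2}\le2/K^2$. A union bound shows that suitable vectors exist. Take
$$n=\lceil2^{17}B/K^2\rceil,\qquad\delta=\min\{1/(256n),\ \varepsilon/(4\gamma)\}.$$
Since $m\ge K/4$, we have $B\le2^{-15}mKn$. Proposition 6 gives
$$\mathfrak R(\varepsilon)\ge c\min\big\{T,\ K^2T/B,\ \sqrt{d/\log K}\,\varepsilon T\big\}.$$
Combining this with Lemma 5 proves (b).

**Part (c).** Use $m=\lfloor d/2\rfloor$ orthonormal vectors, so that $\gamma=0$. Take $n=\lfloor\sqrt{T/(dK)}\rfloor$ and $\delta=1/(256n)$. Then $d(n+1)\le2\sqrt{dT/K}$. Proposition 6 gives
$$\mathfrak R(0)\ge\min\{2^{-15}mKn,\ \delta T/64\}\ge2^{-18}\sqrt{dKT}.\qquad∎$$

## Appendix B. Proof of the upper bound

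### B.1 Standard comparisons

We use four known facts.

**(F1)** For convex losses, projected gradient descent from zero with step $\eta'$ has regret at most $\|\Theta\|^2/(2\eta')+(\eta'/2)\sum_t\|\nabla_t\|^2$ against any feasible $\Theta$. On a unit ball, the steps $\sqrt{2/\sum_{s\le t}\|\nabla_s\|^2}$ give regret at most $3\sqrt{\sum_t\|\nabla_t\|^2}$ (Orabona, 2019).

**(F2)** Take at most $T$ features of norm at most one in $\mathbb R^p$, with targets in $[-1,1]$. Ridge regression with unit regularizer, constrained to the unit ball, has squared-loss regret at most $1+8p\log(1+T/p)$ against that ball (Montreuil et al., 2026, Appendix D.1).

**(F3)** Exponential weights on nonnegative losses $X_t$ has regret at most $\log|\mathcal N|/\eta+(\eta/2)\sum_t\langle Q_t,X_t^2\rangle$ (Orabona, 2019).

**(F4)** Let $s_t$ be predictable scalars, and let $\epsilon_t$ be martingale differences with conditional range of length at most two. With probability at least $1-\delta_0$, every prefix satisfies $|\sum s_t\epsilon_t|\le\nu\sqrt{2\log(\nu/\delta_0)}$, where $\nu^2=1+\sum s_t^2$ (Abbasi-Yadkori et al., 2011, Theorem 1).

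*Proof of Lemma 1.* Free rounds and rounds of weight zero contribute nothing. For the first bound, run adaptive gradient descent separately for each expert on the losses $\lambda_tf_{t,j}$. Sum (F1) over experts by Cauchy–Schwarz.

For the second, keep one regression for each expert and each weight range $(2^{i-1},2^i]$, $i\in\mathbb Z$. Multiply the feature $\ell_{t,j}\otimes\phi_q(M_{t,j}-h_t)$ and the target $(Y_t-M_{t,j})/2$ by $\sqrt{2^{-i}\lambda_t}$. By (F2), this regression contributes at most $C2^ip\log T$. The values $2^i$ that occur sum to at most $4\max_t\lambda_t$. ∎

In the rest of this appendix, regret is divided by 16. Put $w_{t,j}=W^*_{t,j}/16$, $w_{t,0}=L_t^0/16$ and $\varepsilon'=\varepsilon+1/T$. Let $\bar\theta\in\mathcal N$ be nearest to $(\bar\theta_0,\bar\theta_*)$. For every eligible action and every predictable $\Theta$ in the unit ball,
$$\mathbb E_tf_{t,j}(\Theta)\ge w_{t,j},\qquad\mathbb E_tf_{t,j}(\bar\Theta_j)\le w_{t,j}+\varepsilon',\qquad|w_{t,j}-z_{t,j}^\top\bar\theta|\le\varepsilon'.\tag{7}$$

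We allow each router to run on a subset of the rounds. Membership must be decided before that router's current random draw and before the outcome.

### B.2 The layered router

**Lemma 7.** On any such subset, the layered router has expected regret at most $C(B_0+\sqrt d\,\varepsilon T)\log^3T$.

*Proof.* **Stored rounds.** Let $n_k$ count the rounds stored at level $k$. Each has $\omega_t\le1$ and multiplies $\det V_k$ by $1+4^{-k}$. Since $\det V_k\le(1+T)^{2d}$,
$$n_k\le C4^kd\log T.\tag{8}$$

**Response error in one direction.** Fix $k$ and $u$, and sum over the rounds stored so far. Write $s_t=s_t(u)$, $\lambda_t=\omega_t|s_t|$ and
$$\nu^2=1+\sum s_t^2=1+u^\top S_ku.$$
Since $\|u\|\le4$, we have $\|u\|_{V_k}\le4\nu$. The definition of $\omega_t$ and the monotonicity of $V_k$ give $|s_t|\le4\cdot2^{-k}\nu$. Lemma 1 therefore bounds this response learner's weighted regret by $C\Gamma_k\nu$.

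Put $\rho_t=\mathbb E_tf_{t,I_t}(\Theta_t^u)-w_{t,I_t}\ge0$. Apply (F4), with scalars $s_t$, to the centered versions of
$$\omega_tf_{t,I_t}(\Theta_t^u)\qquad\text{and}\qquad\omega_t\operatorname{sign}(s_t)\{f_{t,I_t}(\Theta_t^u)-f_{t,I_t}(\bar\Theta_{I_t})\}.$$
Take a union bound over $k$ and $u$. With probability at least $1-1/T$, both martingale sums are always at most $C\nu\sqrt{d\log T}$ in absolute value. We work on this event.

The second sum, (7), and $\sum\lambda_t\le\nu\sqrt{n_k}$ give
$$\sum\lambda_t\rho_t\le C\nu\big(\Gamma_k+\sqrt{d\log T}\big)+\varepsilon'\nu\sqrt{n_k}.$$

**Risk confidence.** The difference $F_k(u)-u^\top S_k\bar\theta$ equals the first martingale sum plus
$$\sum\omega_ts_t\rho_t+\sum\omega_ts_t(w_{t,I_t}-z_{t,I_t}^\top\bar\theta).$$
Because $\rho_t\ge0$, the first of these terms is at most $\sum\lambda_t\rho_t$ in absolute value. The objective in (2), evaluated at $\bar\theta$, is thus at most
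$$A_k=C\big(\Gamma_k+\sqrt{d\log T}\big)+2\varepsilon'\sqrt{n_k}.$$
The same bound holds at the minimizer $\hat\theta_k$. Taking $u=\hat\theta_k-\bar\theta$ gives $\nu^2-1=u^\top S_ku\le2A_k\nu$. Hence $\|\hat\theta_k-\bar\theta\|_{V_k}\le4(2A_k+1)$.

By (7) and (8), every eligible action with $\|z_{t,j}\|_{V_k^{-1}}\le2^{-k}$ now satisfies
$$|z_{t,j}^\top\hat\theta_k-w_{t,j}|\le r_k+\zeta,\qquad\zeta=C\varepsilon'\sqrt{d\log T},\tag{9}$$
provided $C_1$ is large enough.

**Routing comparison.** Call $w_{t,j}+b_{t,j}$ the value of an action. Its gap is its value minus the smallest eligible value.

If level $k$ discards the best remaining action, (9) shows that the action with the smallest estimate has value at most $2\zeta$ higher. The best remaining value thus rises by at most $2\zeta$ per level. Also by (9), each survivor is within $4r_k+2\zeta$ of the best action that entered the level. Survivors of level $k$ therefore have gap at most $4r_k+2k\zeta$.

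All gaps are at most one, $r_1\ge1$, and $r_{k-1}\le4r_k$. The gaps of the played actions consequently sum to at most
$$16\sum_kn_kr_k+4Tr_{k^*}+2k^*\zeta T.$$
By (8) and $n_k\le T$, we have $n_k2^{-k}\le C\sqrt{dT\log T}$ and $n_k4^{-k}\le Cd\log T$. Hence
$$n_kr_k\le C\big(d\sqrt T+\min\{\sqrt{dKT},dKp\}\big)\log^2T\le CB_0\log^2T.$$
Also $Tr_{k^*}\le CB_0$.

By Lemma 1 and (7), the deployed corrections add expected regret at most $C\min\{\sqrt{KT},Kp\log T\}+\varepsilon'T$. The failure event adds at most a constant. Summing these terms proves the lemma. ∎

### B.3 The policy router

**Lemma 8.** On a subset of $N$ rounds, where $N$ may be random, the policy router has expected regret at most
$$CK\log T/\eta+(10K\eta+3\varepsilon')\,\mathbb EN.$$

*Proof.* Here conditional expectations also average over the router's current draw. Let $X_t(\theta)=\hat g_{t,j_t(\theta)}(\Theta^\theta_{j_t(\theta)})$, evaluated before the update. Note that $1\le g_{t,j}\le3$.

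**Comparing policies.** The router's conditional expected value of $g$ exceeds that of $\langle Q_t,X_t\rangle$ by at most
$$3\sum_j\frac{\mu_{t,j}\,\eta}{\mu_{t,j}+\eta}\le3\eta(K+1).$$
The conditional mean of $\langle Q_t,X_t^2\rangle$ is at most $9(K+1)$. By (F3), the router's expected total of $g$ is at most
$$\mathbb E\sum_tX_t(\bar\theta)+\frac{\log|\mathcal N|}\eta+10K\eta\,\mathbb EN.$$

**Comparing responses.** Write $j_t=j_t(\bar\theta)$ and $\mu_t=\mu_{t,j_t}$. Apply (F1) to the $K$ matrices kept by $\bar\theta$, on the product of their unit balls:
$$\sum_tX_t(\bar\theta)\le\frac K{4\eta}+\sum_t\Big[\hat g_{t,j_t}(\bar\Theta_{j_t})+\frac{\eta\,\mathbf 1\{I_t=j_t\}}{(\mu_t+\eta)^2}\Big].$$
Let $\bar g_t=\mathbb E_tg_{t,j_t}(\bar\Theta_{j_t})\ge1$. The conditional mean of the bracket is at most
$$\frac{\mu_t\bar g_t+\eta}{\mu_t+\eta}\le\bar g_t.$$
By (7), $\bar g_t\le1+\min_j(w_{t,j}+b_{t,j})+3\varepsilon'$. Finally, $\log|\mathcal N|\le CK\log T$ because $d\le K$. ∎

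### B.4 Proof of Theorem 2(a)

Let $\tau$ be the first round with $D_t\ge H$, or $T$ if there is none. Let $\Delta_t^{\rm L},\Delta_t^{\rm P}\ge0$ be the conditional expected regrets of the two routers' proposals, before $Z_t$ is drawn. Put
$$U_{\rm L}=\mathbb E\sum_{t\le\tau}\Delta_t^{\rm L},\qquad U_{\rm P}=\mathbb E\sum_{t\le\tau}\Delta_t^{\rm P}.$$

**Before the switch.** The routers incur expected regrets $(1-\pi)U_{\rm L}$ and $\pi U_{\rm P}$. Since $\pi\le1/2$, Lemmas 7 and 8 give
$$U_{\rm L}\le C(B_0+\sqrt d\,\varepsilon T)\log^3T,\qquad\pi U_{\rm P}\le CB\sqrt{\log T}+3\pi\varepsilon'T.\tag{10}$$
In particular, $U_{\rm P}\le CH+3\varepsilon'T$.

Each increment of $D_t$ has conditional mean $\Delta_t^{\rm L}-\Delta_t^{\rm P}$ and is at most $4$. Optional stopping gives $U_{\rm L}-U_{\rm P}=\mathbb ED_\tau\le H+4$. Hence
$$U_{\rm L}\le CH+3\varepsilon'T.\tag{11}$$

**After the switch.** Each increment has conditional second moment at most $8/\pi$. The martingale part of $D_\tau$ therefore has expected absolute value at most $\sqrt{8T/\pi}=4KT/B$. Since both $\Delta_t^{\rm L}$ and $\Delta_t^{\rm P}$ are nonnegative,
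$$H\,\mathbb P(D_\tau\ge H)\le\mathbb E\max\{D_\tau,0\}\le U_{\rm L}+4KT/B.$$
We have $K\sqrt{T\log T}/H=B/(K\sqrt T)\le1$. By Lemma 8, the fresh router contributes at most
$$CK\sqrt{T\log T}\;\mathbb P(D_\tau\ge H)+3\varepsilon'T\le C(U_{\rm L}+\sqrt T)+3\varepsilon'T.$$

Add the contributions, bound $U_{\rm L}$ by the smaller of (10) and (11), and use $B\ge B_0\ge\sqrt T$. The total is at most
$$C\big(B+\varepsilon T+\min\{\sqrt d\,\varepsilon T,\ K^2T/B\}\big)\log^3T.$$
Eligible actions have bounded cost, so the regret is also at most $CT$. ∎

## Appendix C. Proof of Corollary 3

All comparisons below are up to logarithmic factors. Since $T\ge dK$ and $d\le K$, both $d$ and $d\sqrt T/K$ are at most $\sqrt{dT/K}$. The dimension conditions in Theorem 2 therefore hold for every $B\le K\sqrt T$.

**Part (a).** Achievability is Theorem 2(a). For the converse, first suppose $\mathfrak R(0)\le K\sqrt T$, and take $B=\max\{\mathfrak R(0),\sqrt{dKT}\}$. Theorem 2(b), Theorem 2(c) and monotonicity give $\mathfrak R\gtrsim B+\Phi_B$.

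Otherwise take $B=K\sqrt T$. Then $B+\Phi_B(\varepsilon)\le2\mathfrak R(0)+\varepsilon T$, and Lemma 5 applies.

**Part (b).** Minimize $B+\Phi_B(\varepsilon)$ over the interval in (a). The inequalities $B\ge\sqrt{dKT}$ and $K^2T/B\ge K\sqrt T$ give the lower bound. One of the two endpoints attains it up to a constant.

**Part (c).** Put $A=(K/d)^{1/4}$ and $B=A\sqrt{dKT}$, so that $K^2T/B=AK\sqrt T$. By (b), the learner with budget $B$ is within a factor $A$ of $\mathfrak R^*$ at every tolerance. The learner with budget $\sqrt{dKT}$ is within a factor $\sqrt d$.

Conversely, a learner with $\mathfrak R(0)>B$ loses a factor $A$ at $\varepsilon=0$. For any other learner, take $\varepsilon=K/\sqrt T$, where the minimax regret is of order $K\sqrt T$. Since $T\ge dK^2$, Theorem 2(b) gives
$$\mathfrak R(\varepsilon)\gtrsim\min\{\sqrt d,A\}\,K\sqrt T.\qquad∎$$
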